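# Job Shop Scheduling with Unknown Processing Times: When the Fluid Bound Is Attained within a Constant

Claude

*Autonomous unpublished manuscript*

We consider $N$ jobs on a fixed set of routes, with processing times that are revealed only by running the operations. We define the *margin* $\gamma$ of the fluid relaxation, which measures how fast stocks can be built between all stages without lengthening the fluid schedule. We give a randomized algorithm that knows only the routes of the jobs and whose makespan exceeds the largest machine load by $O(\min\{\sqrt N,1/\gamma\})$ in expectation. The processing times may be arbitrary hidden numbers, or random and independent from job to job. The constant depends only on the routes and on average first and second moments. In particular, the excess is bounded when one machine has a larger mean load than all others by a fixed percentage.

We prove three further results when all times are independent, with a fixed law of finite positive variance for each stage of each route. First, an expected excess of $o(\sqrt N)$ is achievable if and only if $\gamma\sqrt N\to\infty$. Second, if the times are known in advance, the optimal expected excess is always bounded. Third, if the job mix is fixed and routes can be selected, the best policy exceeds the linear programming bound by $O(1)$ in expectation when the dual solution is unique, and by $\Theta(\sqrt N)$ otherwise.

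## 1. INTRODUCTION

In the job shop scheduling problem, each of $N$ jobs must visit a sequence of machines, called its route. A machine performs one operation at a time, operations cannot be interrupted, and the goal is to minimize the makespan, the time at which the last job finishes. Packet routing is the special case in which the machines are the edges of a network. The largest total work $C_{\max}$ of a machine is a lower bound on the makespan. It is also the value of the fluid relaxation, in which jobs are infinitely divisible. We ask how closely this bound can be approached when the routes are fixed and $N$ is large.

Much is known when the processing times are given. For identical jobs on each route, Bertsimas and Gamarnik [2] round the fluid solution to a schedule of length $C_{\max}+O(\sqrt N)$, and of length $C_{\max}+O(1)$ for a fixed job mix. Bertsimas and Sethuraman [3] obtain $C_{\max}+O(1)$ for every mix; see [15] for recent work with a choice of machines. For arbitrary jobs, Sevast'janov [14] obtains an excess proportional to the largest processing time.

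Fluid relaxations come from queueing networks, however, where processing times are not given in advance. For this setting the best bound known to us is due to Dai and Weiss [4]. They assume identically distributed jobs on each route, finite exponential moments, and a unique bottleneck machine. Their policy builds safety stocks of logarithmic size and, with high probability, finishes by time $C_{\max}+O(\log N)$. Nazarathy and Weiss [12] extend fluid tracking to shops in which all jobs are different. On the other hand, a line of equally loaded machines with random processing times loses order $\sqrt N$ (see Glynn and Whitt [5]).

These results leave three questions. Is the logarithm necessary? Which shops with several bottlenecks must lose $\sqrt N$? How much does the scheduler need to know? Call the expected excess of the makespan over $C_{\max}$ the *regret*. Our answers involve the value $\gamma\in[0,1]$ of a small linear program in the mean loads.

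1. One algorithm, which knows nothing about the processing times, has regret $O(\min\{\sqrt N,1/\gamma\})$ (Theorem 1). It needs only independence between jobs and a bound on the average second moment, so it also applies to arbitrary deterministic instances with hidden times. A unique bottleneck implies $\gamma>0$.

The other results assume independent times with fixed laws of finite positive variance.

2. If $\gamma=O(1/\sqrt N)$, every policy has regret $\Omega(\sqrt N)$, even if it knows the laws (Theorem 2). For a fixed job mix, the optimal regret is therefore either bounded or of order $\sqrt N$, and our algorithm attains the right order in both cases.

3. If the times are known in advance, the expected gap between the optimal makespan and $C_{\max}$ is bounded, whatever the margin. One comparison for every two jobs is enough information to achieve a bounded gap (Theorem 3).

4. With route selection and a fixed job mix, the linear programming bound can be attained within a constant exactly when the dual solution is unique (Theorem 4).

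The main idea is to track a different fluid solution. The solution in [2] keeps all intermediate queues empty. When $\gamma>0$ there is another optimal fluid solution, in which every intermediate queue grows linearly until the middle of the schedule and then shrinks linearly. These stocks cost nothing, and they outgrow the random fluctuations.

Several ingredients are borrowed. Safety stocks, and the treatment of different jobs as a random sample, appear in [4, 12]. Meyn [11] uses safety stocks that vary with the state. Building a stock by ordering the jobs is the idea behind Johnson's rule [8]. Bounded regret against a hindsight bound is familiar in online allocation, for example from Arlotto and Gurvich [1].

Section 2 gives the model, and Section 3 defines the margin. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound. Sections 6 and 7 treat known processing times and route selection, and Section 8 lists some open questions.

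## 2. PROBLEM FORMULATION AND NOTATION

There are $J$ machines $\sigma_1,\dots,\sigma_J$ and $I$ job types. Type $i$ is a route with $J_i$ stages, which may visit a machine more than once. A pair $\alpha=(i,k)$ with $k\le J_i$ is a *class*, and we identify $\sigma_j$ with the nonempty set of classes that it processes. Let $Q$ be the number of classes and let $\mu=\max_iJ_i$.

There are $n_i$ jobs of type $i$, all present at time zero, and $N=\sum_in_i$. Every operation has a nonnegative processing time. The *congestion* $C_j$ is the total processing time on $\sigma_j$, and $C_{\max}=\max_jC_j$. The optimal makespan $C^*$ for known processing times satisfies $C^*\ge C_{\max}$.

We use two assumptions, the second stronger than the first.

**Assumption A.** Within each class, the processing times of different jobs are independent and have finite second moments. They may have different laws, and they may be constants. Different classes may be dependent.

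**Assumption B.** All processing times are independent. Those of class $\alpha$ have a common law with mean $p_\alpha$ and finite positive variance. The laws stay fixed as the $n_i$ vary.

Let $\rho_\alpha$ be the expected total processing time of class $\alpha$, divided by $N$, and put
$$c_j=\sum_{\alpha\in\sigma_j}\rho_\alpha,\qquad c=\max_jc_j .$$
We assume $c>0$. Let $s^2$ be the sum of the second moments of all processing times, divided by $N$. Under Assumption B, both $c$ and $s$ lie between positive constants.

A *policy* starts operations one after another. It chooses the next operation and its starting time using only independent randomness and the processing times of operations already started. Our lower bounds hold for all such policies. Our algorithm uses less, since it learns a processing time only when the operation ends. We write $T$ for the makespan, so the regret is $E[T-C_{\max}]$.

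The letter $K$ denotes constants that may change from line to line, and $x_+=\max\{x,0\}$.

## 3. THE FLUID PROBLEM WITH SAFETY STOCKS

For a nonnegative vector $\rho$, the *margin* $\gamma=\gamma(\rho)$ is the value of the linear program
$$
\begin{aligned}
\text{maximize}\quad&\gamma\\
\text{subject to}\quad&z_{i,k}-z_{i,k+1}\ge\gamma, &&k<J_i,\\
&\Big|\sum_{\alpha\in\sigma_j}\rho_\alpha z_\alpha\Big|\le c-c_j, &&j\le J,\\
&|z_\alpha|\le1,\qquad\gamma\le1 .
\end{aligned}\tag{1}
$$
Since $z=0$ is feasible, $0\le\gamma\le1$.

To interpret (1), put $d(x)=\min\{x,N-x\}$. Consider the fluid schedule that has completed the fraction $(x+z_\alpha d(x))/N$ of class $\alpha$ at time $cx$. The choice $z=0$ gives the solution of [2]. Every feasible $z$ with $\gamma\ge0$ gives a fluid schedule of the same length $cN$, and each of its intermediate queues holds at least the fraction $\gamma d(x)/N$ of its type.

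For example, a single route through two equally loaded machines has $\gamma=0$. Two routes through the same machines in opposite directions, with all $\rho_\alpha$ equal, have $\gamma=1$.

**PROPOSITION 1.** (a) *If all machines but one have $c_j\le(1-\Delta)c$, where $0<\Delta\le1$, then $\gamma\ge\Delta/\mu$.*

(b) *For every nonnegative $\rho'$ we have $\gamma(\rho')\ge\gamma(\rho)-36\|\rho'-\rho\|_1/c$.*

(c) *If $\gamma<1$, there are $y\in\mathbb R^J$ and weights $w_{i,k}\ge0$ with sum one, where $w_{i,0}=w_{i,J_i}=0$, such that*
$$
\sum_j|y_j|(c-c_j)+\sum_j\sum_{(i,k)\in\sigma_j}\big|\rho_{i,k}y_j-(w_{i,k}-w_{i,k-1})\big|=\gamma .\tag{2}
$$

*Proof.* (a) Take $z_{i,k}=(\bar k-k)\Delta/\mu$, where $\bar k$ is the $\rho$-weighted average stage number on the most loaded machine.

(b) Let $e=\|\rho'-\rho\|_1$ and $t=12e/c$. We may assume $3t<\gamma$, and then $c'\ge c/2$. An optimal $z$ for $\rho$ violates each machine constraint for $\rho'$ by at most $3e$. If $c'_j\le c'/2$ there is no violation, because $|z_\alpha|\le1$. Otherwise $c'_j\ge c/4$, and we remove the violation by shifting all $z_\alpha$, $\alpha\in\sigma_j$, by a common amount of size at most $t$. Dividing by $1+t$ gives a feasible solution of value at least $(\gamma-2t)/(1+t)\ge\gamma-3t$.

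(c) By the minimax theorem,
$$\gamma=\min_w\max_z\sum_{i,k}(w_{i,k}-w_{i,k-1})z_{i,k},$$
where $z$ satisfies the machine constraints and $|z_\alpha|\le1$. By linear programming duality, the inner maximum equals the minimum over $y$ of the left side of (2). ∎

When $\gamma=0$, part (c) assigns prices of both signs to the bottleneck machines. The priced work received by a job is never negative, and it returns to zero when the job is complete. Section 5 turns this into a lower bound.

## 4. AN ALGORITHM FOR UNKNOWN PROCESSING TIMES

Call the numbers $N/2,N/4,N/8,\dots$ *scales*, and let $\psi(d)=\sqrt{1+d}-1$.

**THE SAFETY STOCK ALGORITHM.**

1. Give each job a *position*, chosen independently and uniformly from $\{\frac12,\frac32,\dots,N-\frac12\}$.

2. For each scale $u$, let $\rho^u_\alpha$ be $8/u$ times the total class $\alpha$ processing time of the jobs with position at most $u/8$. Let $z^u$ be optimal in (1) for $\rho^u$. Define $h(u)=h(N-u)=uz^u$ and $h(0)=h(N)=0$, and interpolate linearly. The *plan* is
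$$
P_{i,k}(x)=x+\frac{h_{i,k}(x)}{12}-\frac{k}{2\mu}\,\psi(d(x)),\qquad0\le x\le N.\tag{3}
$$

3. The *label* of the class $\alpha$ operation of a job is the number $x$ for which $P_\alpha(x)$ is the job's position. Each machine processes its operations in order of label, with ties broken by job number. An operation starts as soon as the following are complete:

   (a) the operation before it on its machine;

   (b) the previous stage of its job;

   (c) all jobs with position at most $u/8$, for every scale $u$ less than twice its label.

We first check that the algorithm is well defined. Where $u/2<d(x)<u$ we have $h'=\pm(2z^u-z^{u/2})$. Also $0\le\psi'\le1/2$. Hence
$$
P_\alpha(0)=0,\qquad P_\alpha(N)=N,\qquad\tfrac12\le P'_\alpha\le\tfrac32,\tag{4}
$$
so labels exist and satisfy $d(x)\ge1/3$. Since $P_{i,k}>P_{i,k+1}$ on $(0,N)$, labels increase along each job. Under rule (c), an operation with label above $u/2$ waits for operations with labels at most $u/4$. Thus there is no deadlock.

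The plan on $[0,u]$ depends only on jobs with position at most $u/8$, and the first half of the plan determines the second. By rule (c), the label of an operation and all smaller labels are therefore known when it is due to start. Since $\rho^u=0$ for $u<4$, only $O(\log N)$ linear programs are solved.

**THEOREM 1.** *Under Assumption A, the safety stock algorithm satisfies*
$$
E[T-C_{\max}]\le Kc\,\min\{\sqrt N,\,1/\gamma\},\tag{5}
$$
*where $K$ depends only on $Q$ and on an upper bound for $s/c$. In particular, if all machines but one have $c_j\le(1-\Delta)c$, where $0<\Delta\le1$, the regret is at most $Kc\mu/\Delta$ for every $N$.*

For the proof we choose the unit of time so that $c=1$.

### 4.1. A Deterministic Bound

Fix any positions and processing times, and any nonnegative vector $\rho$ with $c=1$ and margin $\gamma$. For an interval $H$, let $e_\alpha(H)$ be the total class $\alpha$ processing time of the jobs with position in $H$, minus $\rho_\alpha|H|$.

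Let $\mathcal U$ be the set of scales $u\ge1/3$, and let $\theta=1/(30\mu Q)$. For $u\in\mathcal U$ define
$$
V(u)=\sqrt u+\sum_\alpha\sup\sum_l\big(|e_\alpha(H_l)|-\theta\sqrt u\big)_+ ,\tag{6}
$$
where the supremum is over finite families of disjoint intervals $H_l\subseteq\{x\in[0,N]:d(x)\le2u\}$. Each supremum is a truncated variation in the sense of Łochowski [10].

**PROPOSITION 2.** *There are $K$ and $\eta\in(0,1]$, depending only on $Q$, such that Steps 2 and 3 give*
$$
T-C_{\max}\le KF,\qquad\text{where}\quad F=1+\sum_{u\in\mathcal U}\big(V(u)-\eta\gamma u\big)_+ .\tag{7}
$$
*This remains true if further waiting rules are added, provided that whenever such a rule makes an operation with label $x'$ wait for one with label $x$,*
$$
x<x'\qquad\text{and}\qquad x'-x\ge\tfrac12\max_{x\le t\le x'}d(t).\tag{8}
$$

*Proof.* The constants $K$ below do not depend on $\eta$, which is chosen last. Call $(u/2,u]$ and $(N-u,N-u/2]$ the *phases of scale $u$*, for $u\in\mathcal U$. The phases contain all labels, and they cover $[0,N]$ except for two end intervals of length less than $1/3$.

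*Work within a phase.* By (6), both $\rho^u$ and $\rho^{u/2}$ are within $16V(u)/u$ of $\rho$ in the $\ell_1$ norm. Put $\gamma_u=\min\{\gamma(\rho^u),\gamma(\rho^{u/2})\}$. Proposition 1(b) gives
$$\gamma_u\ge\gamma-KV(u)/u.\tag{9}$$
The machine constraints in (1) give $|\sum_{\alpha\in\sigma_j}\rho_\alpha h'_\alpha|\le3(1-c_j)+KV(u)/u$ on a phase of scale $u$. There we also have $\psi'(d(x))\le1/\sqrt u\le V(u)/u$.

Let $L_j(H)$ be the work on $\sigma_j$ with labels in $H$. It equals $\sum_{\alpha\in\sigma_j}\big(\rho_\alpha|P_\alpha(H)|+e_\alpha(P_\alpha(H))\big)$. For an interval $H$ within a phase of scale $u$ we conclude that
$$
\big|L_j(H)-c_j|H|\big|\le\tfrac14(1-c_j)|H|+KV(u)\frac{|H|}{u}+\sum_\alpha|e_\alpha(P_\alpha(H))| .\tag{10}
$$
By (4), $P_\alpha$ maps disjoint intervals of the phase to disjoint intervals of $\{d\le2u\}$. Summed over $m$ disjoint intervals of the phase, the last two terms of (10) are therefore at most
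$$KV(u)+m\sqrt u/(30\mu).\tag{11}$$

*A critical chain.* Start from an operation that finishes last, and repeatedly pass to an operation whose completion allowed it to start. This gives a chain of operations with nondecreasing labels and total processing time $T$. Cut the chain at every link that is not of kind (a). We call these links *jumps*, and the pieces *runs*. Each run is on one machine, and we identify it with the closed interval spanned by its labels.

Consider a jump from label $x$ to label $x'$, and let $t\in[x,x']$ lie in a phase of scale $u$. We claim that
$$
x'-x\ \ge\ \frac{\gamma_ud(t)}{18}+\frac{\psi(d(t))}{3\mu}\ \ge\ \frac{\gamma_ud(t)}{18}+\frac{\sqrt u}{30\mu}.\tag{12}
$$
For a jump of kind (b) we have $P_{i,k}(x)=P_{i,k+1}(x')$, so (4) and (3) give
$$
\tfrac32(x'-x)\ge P_{i,k}(t)-P_{i,k+1}(t)\ge\frac{\gamma_ud(t)}{12}+\frac{\psi(d(t))}{2\mu}.
$$
A jump of kind (c) has $x<x'/2$, so it satisfies (8). Any jump satisfying (8) satisfies the first inequality of (12), because $\gamma_u\le1$ and $\psi(d)\le d/2$. The second inequality holds because $\psi(u/2)\ge\sqrt u/10$ for $u\ge1/3$.

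Suppose that the part of the chain in an interval $H$ of one phase consists of $m$ runs or parts of runs. They are separated by $m-1$ jumps. By (12), these jumps cancel all but one of the $m$ terms $\sqrt u/(30\mu)$ in (11). Hence the work of the chain in $H$ is at most $|H|+KV(u)$.

*Summing over phases.* For any interval $H$ let $D(H)=\sup_{x\in H}d(x)$, and write $R(D)=F+\eta\gamma D$. The phases that meet $H$ have scales at most $2D(H)$, and $\sum_{u\le2D}V(u)\le4R(D)$. We obtain
$$
\text{work of the chain in }H\ \le\ |H|+KR(D(H)),\tag{13}
$$
$$
\big|L_j(H)-c_j|H|\big|\le\tfrac14(1-c_j)|H|+KR(D(H)).\tag{14}
$$
By (9) and (12), the interval $H$ crossed by a jump satisfies
$$
|H|\ge\gamma D(H)/18-KR(D(H)).\tag{15}
$$

*Comparison with a machine load.* Applying (14) to a machine with $c_j=1$ gives $C_{\max}\ge N-KR(N)$. For small $\eta$, the bound (7) therefore follows whenever
$$
T\le(1-\gamma/54)N+KR(N).\tag{16}
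$$
If no run contains $N/2$, then either a jump crosses $N/2$ or the whole chain lies on one side of it. In both cases (16) follows from (13) and (15).

Otherwise let $[x_1,x_2]$ be the run containing $N/2$, let $\sigma_j$ be its machine, and put $\ell=x_1+(N-x_2)$. Apply (15) to the jumps on either side of this run, if they exist, and apply (13) to the rest of the chain. This gives
$$
T\le L_j([x_1,x_2])+(1-\gamma/18)\ell+KR(\ell).\tag{17}
$$
If $1-c_j>\gamma/40$, then (14) gives $L_j([x_1,x_2])\le(1-\gamma/54)(N-\ell)+KR(N)$, and (16) follows. If $1-c_j\le\gamma/40$, then (14), applied to $[0,x_1)$ and $(x_2,N]$, gives
$$
C_j\ge L_j([x_1,x_2])+(1-\gamma/32)\ell-KR(\ell).
$$
Subtracting this from (17), we get
$$
T-C_j\le-\big(\tfrac1{18}-\tfrac1{32}\big)\gamma\ell+K(F+\eta\gamma\ell),
$$
which is at most $KF$ for small $\eta$. ∎

### 4.2. The Expected Regret

**LEMMA 1.** *Let $\xi_1,\xi_2,\dots$ be independent copies of a variable $\xi$ with mean zero and variance at most $s^2$. Let $\theta>0$ and $0\le\gamma\le1$. Put*
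$$
G(u)=\sup\sum_l\Big(\Big|\sum_{t\in H_l}\xi_t\Big|-\theta\sqrt u\Big)_+ ,
$$
*where the supremum is over families of disjoint intervals of integers in $[1,7u]$. Then*
$$
\sum_{u\in\mathcal U}E\big(\sqrt u+G(u)-\gamma u\big)_+\le K\min\{\sqrt N,1/\gamma\},
$$
*where $K$ depends only on $s$ and $\theta$.*

*Proof.* Fix $u$, and let $\beta=\theta\sqrt u/2$ and $S_t=\xi_1+\dots+\xi_t$. Put $\tau_0=0$, and let $\tau_{r+1}$ be the first $t>\tau_r$ with $|S_t-S_{\tau_r}|>\beta$. Let $\nu$ count the $r\ge1$ with $\tau_r\le7u$. Between these times the walk stays within $\beta$ of its last recorded value. Hence
$$
G(u)\le\sum_{r=1}^\nu|S_{\tau_r}-S_{\tau_{r-1}}|\le2\beta\nu+\sum_{t\le7u}|\xi_t|\,1\{|\xi_t|>\beta\}.\tag{18}
$$

By Kolmogorov's inequality, each gap $\tau_{r+1}-\tau_r$ exceeds $\beta^2/(2s^2)$ with conditional probability at least $1/2$. At most $56s^2/\theta^2$ such gaps fit before time $7u$. So $\nu$ is dominated by the waiting time for a fixed number of heads in fair coin tossing, and $E\nu^3\le K$.

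The last sum in (18) has mean at most $7us^2/\beta$. Thus $EG(u)\le K\sqrt u$, and the scales $u\le\min\{N,\gamma^{-2}\}$ contribute at most $K\min\{\sqrt N,1/\gamma\}$.

Larger scales exist only if $1/\gamma<\sqrt N$. For these, use (18) to write $\sqrt u+G(u)\le Y+Y'$. Here $Y'$ collects the terms of the last sum with $|\xi_t|>\gamma u$, and $Y$ is the rest. Independent nonnegative variables $Z_t$ satisfy
$$
E\Big(\sum Z_t\Big)^3\le\sum EZ_t^3+3\sum EZ_t^2\sum EZ_t+\Big(\sum EZ_t\Big)^3 .
$$
It follows that $EY^3\le Ku^{3/2}+KuE[|\xi|^3;\,|\xi|\le\gamma u]$. Since $(Y+Y'-\gamma u)_+\le Y^3/(\gamma u)^2+Y'$, scale $u$ contributes at most
$$
K\left(\frac1{\gamma^2\sqrt u}+\frac{E[|\xi|^3;\,|\xi|\le\gamma u]}{\gamma^2u}+uE[|\xi|;\,|\xi|>\gamma u]\right).
$$
Sum over the scales $u>\gamma^{-2}$, taking the geometric series inside the expectations. The first term sums to at most $K/\gamma$, and each of the others to at most $2s^2/\gamma$. ∎

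*Proof of Theorem 1.* By Proposition 2 it suffices to bound $EF$. There are boundedly many scales $u<4/\theta^2$ in $\mathcal U$, and each has $EV(u)\le K$. So assume $\theta\sqrt u/2\ge1$.

Fix a class $\alpha$, and let $a\in\mathbb R^N$ list its total processing time at each position. For $v\in\mathbb R^N$, let $v(H)$ be the sum of the coordinates at the positions in $H$. Put
$$\Phi_u(v)=\sup\sum_l\big(|v(H_l)|-\theta\sqrt u/2\big)_+ ,$$
with the intervals as in (6). This function is convex and involves at most $4u+1\le7u$ coordinates. The number of positions in an interval differs from its length by at most one, and $\rho_\alpha\le1$. Hence the term of class $\alpha$ in (6) is at most $\Phi_u(a-\rho_\alpha\mathbf 1)$. It remains to bound
$$
\sum_uE\big(\sqrt u+\Phi_u(a-\rho_\alpha\mathbf1)-2\gamma'u\big)_+,\qquad\gamma'=\frac{\eta\gamma}{2Q}.\tag{19}
$$

We make the coordinates independent by Poissonization. Write $a=\sum_qv_q$, where $v_q$ is the contribution of job $q$. Then $Ev_q=(m_q/N)\mathbf1$, where $m_q$ is the mean class $\alpha$ time of that job. Take independent copies $v_{q,1}=v_q,v_{q,2},\dots$ and independent Poisson variables $\pi_q$ of mean one. Then
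$$
\sum_q\sum_{t\le\pi_q}(v_{q,t}-Ev_q)=\xi-\zeta\mathbf1,
$$
where
$$
\xi=\sum_q\sum_{t\le\pi_q}v_{q,t}-\rho_\alpha\mathbf1,\qquad\zeta=\frac1N\sum_q(\pi_q-1)m_q .
$$
By Poisson splitting, the coordinates of $\xi$ are independent and identically distributed, with mean zero and variance at most $s^2$. Also $E\zeta^2\le s^2/N$.

Given the $v_q$, the conditional expectation of $\xi-\zeta\mathbf1$ is $(a-\rho_\alpha\mathbf1)/\kappa$, where $\kappa=1/\Pr(\pi_q\ge1)<2$. By Jensen's inequality, (19) is at most
$$
\sum_uE\big(\sqrt u+\Phi_u(\kappa\xi)-\gamma'u\big)_++\sum_uu\,E\big(14|\zeta|-\gamma'\big)_+ .
$$
Lemma 1 bounds the first sum by $K\min\{\sqrt N,1/\gamma\}$. The second is at most $N\min\{14E|\zeta|,\,196E\zeta^2/\gamma'\}$, which obeys the same bound. This proves (5). The last assertion follows from Proposition 1(a). ∎

## 5. A LOWER BOUND FOR ALL POLICIES

In this section Assumption B holds. Number the operations in the order in which a policy starts them. Let $B_j(m)$ be the total processing time on $\sigma_j$ of the first $m$ operations, and let $W_j(m)$ be $B_j(m)$ minus the sum of the corresponding means. Given the history up to any stopping time, the operations not yet started are independent and have their original laws. Hence $W$ is a martingale, and $EW_j(\tau)^2\le KN$ for every stopping time $\tau$.

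We use the following case of the martingale central limit theorem [6, Section 3.2]. Consider martingales starting at zero with $O(N)$ steps, whose increments have conditional laws in a fixed finite family with finite variances. If the sum of the conditional variances, divided by $N$, tends in probability to a constant $v$, then the final value divided by $\sqrt N$ tends in law to a centered normal variable of variance $v$.

**THEOREM 2.** *Under Assumption B, for every $a>0$ there are $\kappa>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\gamma\le a/\sqrt N$, then every policy has regret at least $\kappa\sqrt N$.*

*Proof.* Otherwise there is a sequence of instances and policies with $N\to\infty$, $\gamma\le a/\sqrt N$, and regret $o(\sqrt N)$. For each instance take $y$ and $w$ from Proposition 1(c).

By (2), $c_j|y_j|\le2Q$ and $(c-c_j)|y_j|\le1$, so $y$ is bounded. It is also bounded away from zero, since some $w_{i,k}$ is at least $1/Q$ and $\gamma\to0$. Pass to a subsequence on which $y\to y^*\ne0$, and let $S=\{j:y^*_j\ne0\}$. For $j\in S$, (2) gives $(c-c_j)N=O(\sqrt N)$. In particular, each machine in $S$ has at least $\delta N$ operations, for a constant $\delta>0$.

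*An inequality for every schedule.* Fix $m$. Let $x_{i,k}$ be the fraction of class $(i,k)$ operations that are among the first $m$, and let it be zero if $n_i=0$. Since $x_{i,k}\ge x_{i,k+1}$, (2) gives
$$
y\cdot(B(m)-W(m))=N\sum_j\sum_{\alpha\in\sigma_j}\rho_\alpha y_jx_\alpha\ge N\sum_{i,\,k<J_i}w_{i,k}(x_{i,k}-x_{i,k+1})-\gamma N\ge-\gamma N .
$$
The differences $w_{i,k}-w_{i,k-1}$ sum to zero, so (2) also gives $|\sum_jy_j|\le\gamma/c$.

Suppose that operation $m$ starts at time $t$, and let $X_{\max}$ be the largest processing time. Then $B_j(m)\le t+X_{\max}$. The remaining work of $\sigma_j$ is done after time $t$, so $C_j-B_j(m)\le T-t$. Together these inequalities give
$$
y\cdot W(m)\le\gamma N+\frac{\gamma T}{c}+\sum_j|y_j|\,(X_{\max}+T-C_j).\tag{20}
$$

*An event that violates it.* We look for an event on which $y\cdot W$ becomes large, although the machines in $S$ end with almost equal congestions.

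An operation on a machine in $S$ adds at least some constant $v>0$ to the sum of conditional variances of $y^*\cdot W$. Let $\tau$ be the first step at which this sum reaches $v\delta N/2$. For large $N$, every machine in $S$ has at least $\delta N/3$ operations left at step $\tau$. Put $b=3a+\|y^*\|_1+1$. For a constant $M$ consider the events

(i) $y^*\cdot W(\tau)\ge b\sqrt N$;

(ii) $|W_j(\tau)|\le M\sqrt N$ for all $j$, and $|C_j-c_jN|\le M\sqrt N$ for $j\notin S$;

(iii) $M\sqrt N\le C_j-cN\le(M+1)\sqrt N$ for all $j\in S$.

By the martingale central limit theorem, the probability of (i) has a positive limit. By Chebyshev's inequality we can fix $M$ so that (i) and (ii) hold together with probability bounded away from zero.

Now condition on the history up to $\tau$ and on all processing times of the machines outside $S$. This determines (i) and (ii). The centered remaining workloads of the machines in $S$ are independent, and each has variance of order $N$. Given (ii), event (iii) asks each of them to fall in an interval of length $\sqrt N$ within $O(\sqrt N)$ of zero. By Lindeberg's theorem this has probability bounded away from zero, uniformly in the remaining numbers of operations. So the three events hold together with probability bounded away from zero.

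On their intersection, $C_{\max}-C_j\le\sqrt N$ for $j\in S$, and
$$C_{\max}-C_j\le(c-c_j)N+(2M+1)\sqrt N\qquad\text{for }j\notin S.$$
Both $T-C_{\max}$ and $X_{\max}$ are $o(\sqrt N)$ in probability, the first by assumption and the second because the variances are finite. Moreover, $y_j\to0$ for $j\notin S$, and $\sum_j|y_j|(c-c_j)N\le a\sqrt N$. With positive probability, (20) at $m=\tau$ therefore gives
$$(b-o(1))\sqrt N\le(3a+\|y^*\|_1+o(1))\sqrt N .$$
This contradicts the choice of $b$. ∎

### 5.1. The Threshold and the Proportional Case

The margin depends on the $n_i$ only through the ratios $n_i/N$. Theorems 1 and 2 therefore give the following.

**COROLLARY 1.** *Let Assumption B hold.*

(a) *Along any sequence of instances with $N\to\infty$, the optimal regret is $o(\sqrt N)$ if and only if $\gamma\sqrt N\to\infty$.*

(b) *If the ratios $n_i/N$ are fixed, the optimal regret is $O(1)$ when $\gamma>0$ and $\Theta(\sqrt N)$ when $\gamma=0$.*

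*The safety stock algorithm achieves all of these upper bounds.*

### 5.2. Sharpness of the Assumptions

Take one route through two machines, with mean times $1$ and $1-\varepsilon$, where $0<\varepsilon\le1/2$. Then $\gamma=\varepsilon/(1-\varepsilon)$. Let $X_l$ and $X'_l$ be the times on the two machines, in the order of processing. Under every policy these are two independent sequences of independent, identically distributed variables, and
$$T-C_1\ge\max_{1\le r\le N}\sum_{l>r}(X'_l-X_l).$$
The right side tends in law to the stationary waiting time of a single-server queue, and $\Pr(C_{\max}=C_1)\to1$. By Fatou's lemma, the regret is asymptotically at least the mean of this waiting time.

For exponential times the mean is $(1-\varepsilon)/\gamma$, so the order $1/\gamma$ in (5) cannot be improved in general. If $X'_l$ has infinite variance, the mean is infinite [9], so second moments are needed for bounded regret.

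Positive variances are needed in Corollary 1. Take one route through three machines, with constant time $1$ on the first and third, and exponential times $X_l$ of mean $1/2$ on the second. Every schedule has length at least $N+1+\max_lX_l$. First-come, first-served has length $N+2+\max_{r\le r'}\sum_{l=r}^{r'}(X_l-1)$, whose mean is $N+O(\log N)$ by a Chernoff bound. Since $EC_{\max}=N+O(1)$, the optimal regret is $\Theta(\log N)$. The same is true of $E[C^*-C_{\max}]$.

## 6. KNOWN PROCESSING TIMES

Sevast'janov's theorem [14] gives $E[C^*-C_{\max}]=O(EX_{\max})$, which tends to infinity for unbounded laws. Under Assumption B the gap is in fact bounded, because a little information about the jobs creates a positive margin.

**THEOREM 3.** *Under Assumption B there is a constant $K$ such that $E[C^*-C_{\max}]\le K$ for all $n_1,\dots,n_I$. Such a bound is achieved by a scheduler that knows the laws, groups the jobs into disjoint pairs, and learns in advance only the result of at most one comparison of two processing times per pair.*

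*Proof.* Set aside one job of each type with $n_i$ odd, and process these jobs last. This costs $O(1)$, so assume that all $n_i$ are even. Pair the jobs within each type.

Let $g_\alpha=E|X-X'|/p_\alpha\in(0,2]$, where $X$ and $X'$ are independent class $\alpha$ times. For each machine with $c_j>0$, let $\alpha(j)\in\sigma_j$ maximize $\rho_\alpha$. Put
$$
\lambda=\frac{\min_\alpha g_\alpha}{4QJ},\qquad q_j=\frac{4\lambda}{\rho_{\alpha(j)}g_{\alpha(j)}}\sum_{(i,k)\in\sigma_j}\frac k\mu\,\rho_{i,k}.
$$
Then $\lambda\le1/2$. Since $\rho_{\alpha(j)}\ge c_j/Q$, also $q_j\le1/J$.

For each pair, independently, select at most one of the classes $\alpha(j)$ belonging to its type, choosing $\alpha(j)$ with probability $q_j$. Compare the two processing times in that class. Give the job with the longer time the sign $+$, and the other job the sign $-$. If there is a tie or no class is selected, the first job gets the sign $+$.

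Regard the signed types as $2I$ new types. This instance satisfies Assumption A, with the same $N$, $c_j$, and $s$, and $\rho^+_\alpha+\rho^-_\alpha=\rho_\alpha$. By independence of the stages, $\rho^+_\alpha-\rho^-_\alpha$ equals $q_jg_\alpha\rho_\alpha/2$ if $\alpha=\alpha(j)$, and zero for all other classes.

Take $z^\pm_{i,k}=-\lambda k/\mu\pm1/2$. On each machine with $c_j>0$,
$$
\sum_{\alpha\in\sigma_j}(\rho^+_\alpha z^+_\alpha+\rho^-_\alpha z^-_\alpha)=-\lambda\sum_{(i,k)\in\sigma_j}\frac k\mu\,\rho_{i,k}+\frac{q_jg_{\alpha(j)}\rho_{\alpha(j)}}4=0 .
$$
The new instance thus has margin at least $\lambda/\mu$, which does not depend on the $n_i$. Now apply Theorem 1. ∎

It follows that Corollary 1 remains true when regret is measured against $C^*$ instead of $C_{\max}$.

## 7. PACKET ROUTING AND JOB SHOPS WITH ROUTE SELECTION

Now let a job of type $i$ take any route in a finite set $\mathcal R_i$. The policy must choose the route by the time it starts the job. Each route has its own classes, and Assumption B holds for them. Packet routing with path selection and random transmission times is the case in which $\mathcal R_i$ consists of the simple paths between two nodes of a fixed network.

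Let $n_i=b_iN$, where the $b_i$ are fixed positive rationals. Let $a_{jr}$ be the mean work of route $r$ on $\sigma_j$. The relaxation, in the spirit of [2, Section 6], is
$$
\text{minimize }c\quad\text{subject to}\quad\sum_{r\in\mathcal R_i}f_r=b_i,\qquad\sum_ra_{jr}f_r\le c,\qquad f\ge0.\tag{21}
$$
In this section $c$ denotes its value. The dual is
$$
\text{maximize }\sum_ib_i\min_{r\in\mathcal R_i}\sum_jy_ja_{jr}\quad\text{subject to}\quad\sum_jy_j=1,\qquad y\ge0.\tag{22}
$$
Uniqueness of the dual solution is a form of the resource pooling condition of Harrison and López [7].

**THEOREM 4.** *In this model, let $T_N$ be the infimum of the expected makespan over all policies, which may know the laws. If (22) has a unique solution, then $0\le T_N-cN=O(1)$. Otherwise $T_N-cN=\Theta(\sqrt N)$.*

*Proof.* Choose the unit of time so that $c=1$. Let $C$ be the vector of congestions, and let $W$ be the final value of the martingale of Section 5. Every solution $y$ of (22) satisfies
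$$
T\ge y\cdot C\ge N+y\cdot W,\tag{23}
$$
so $T_N\ge N$. If we round a solution of (21) and apply Theorem 1, we get $T_N\le N+O(\sqrt N)$.

*Several dual solutions.* Let $y$ and $y'$ solve (22), with $y_j>y'_j$ for some $j$. Suppose that $ET-N=o(\sqrt N)$ along a sequence of policies. By (23),
$$T-N-y\cdot W\ge y_j(T-C_j)\ge0,$$
and the left side has mean $o(\sqrt N)$. Hence $C_j/N\to1$ in probability, and with probability tending to one $\sigma_j$ performs at least a fixed positive multiple of $N$ operations.

Stop the martingale $(y-y')\cdot W(m)$ when the sum of its conditional variances reaches $\delta N$, for a small constant $\delta$, or at the end if it never does. The martingale central limit theorem shows that the stopped value has mean absolute value $\Omega(\sqrt N)$. By Jensen's inequality, so does the final value. But then (23) gives
$$
ET-N\ge E\max\{y\cdot W,\;y'\cdot W\}=\tfrac12E|(y-y')\cdot W|=\Omega(\sqrt N),
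$$
a contradiction.

*A unique dual solution gives a positive margin.* Let $y$ be the unique solution, and let $S$ be its support. Call a route *tight* if it attains the minimum for its type in (22). By strict complementary slackness [13, Section 7.9], (21) has a solution $f$ that is positive exactly on the tight routes and whose machine loads $c_j$ equal one exactly on $S$. We use only tight routes from now on.

Let $\mathcal G$ be the space of vectors $g$, indexed by the tight routes, that sum to zero within each type. Put $Ag=(\sum_ra_{jr}g_r)_{j\in S}$. We claim that
$$A\mathcal G=\{v\in\mathbb R^S:y\cdot v=0\}.\tag{24}$$
Tightness shows that $y$ is orthogonal to $A\mathcal G$. Suppose that $y'\in\mathbb R^S$ is also orthogonal to it. For small $t$, the vector $y+ty'$, normalized to have sum one, satisfies complementary slackness with $f$. By uniqueness $y'$ is a multiple of $y$, which proves (24).

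Regard the tight routes as types, with $\rho_{r,k}=f_rp_{r,k}$. By (24), $A\mathcal G$ and $\mathbf 1$ together span $\mathbb R^S$. We can therefore choose $t\in\mathbb R$ and $g\in\mathcal G$ so that $z_{r,k}=-k+t+g_r/f_r$ satisfies $\sum_{\alpha\in\sigma_j}\rho_\alpha z_\alpha=0$ for all $j\in S$. A small multiple of $z$ is feasible in (1), so $\gamma>0$.

*The policy.* We adjust the route mix to cancel earlier fluctuations. Put one job at each position, with the types in a periodic pattern. For $u=N,N/2,N/4,\dots$ with $u>1/2$, let *block $u$* be the interval $(N-u,N-u/2]$.

Block $u$ receives a correction $g^u\in\mathcal G$ with $\|g^u\|\le\varepsilon u$, where $\varepsilon$ is a small constant and all norms are maximum norms. Its jobs are routed so that each subinterval $H$ of the block contains $(f_r+2g^u_r/u)|H|+O(1)$ jobs of route $r$. To achieve this, send each job to the route of its type that is furthest behind its quota.

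Write the work of block $u$ on the machines in $S$ as $\frac u2\mathbf1+Ag^u+\xi^u$. Thus $\xi^u$ is a sum of centered processing times plus a bounded rounding error. Put $\Pi v=v-(y\cdot v)\mathbf1$. By (24) there is a linear map $\Gamma:\mathbb R^S\to\mathcal G$ with $A\Gamma=\Pi$. Set $g^u=0$ if $32u>N$. Otherwise set
$$g^u=-t_u\Gamma\xi^{32u},$$
where $t_u$ is the largest number in $[0,1]$ for which $\|g^u\|\le\varepsilon u$.

Run Steps 2 and 3 of the safety stock algorithm with one more rule. For each block $u\le N/32$, operations with label at least $N-2u$ wait for all jobs with position at most $N-16u$. By (4), the jobs of block $u$ have labels above $N-2u$, so their routes are known when they are needed. The jobs waited for have labels at most $N-32u/3$, so the rule satisfies (8).

*The analysis.* The route of a job depends only on jobs at smaller positions. Hence, from any fixed position onward, the processing times of a class form an initial segment of an independent, identically distributed sequence. Lemma 1 applies to each such sequence.

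Consider $m$ disjoint intervals $H_l$ in $\{d\le2u\}$. The numbers of jobs of route $r$ in them differ from $f_r|H_l|$ by at most $8\varepsilon u+K(m+\log(u+2))$ in total. For $u$ above a constant, $V(u)$ is therefore at most $K\varepsilon u+K\sqrt u$ plus a bounded number of variables $G(u)$ from Lemma 1, with $\theta/2$ in place of $\theta$. Choose $\varepsilon$ so that $K\varepsilon\le\eta\gamma/2$. Proposition 2 and Lemma 1 then give $E[T-C_{\max}]=O(1)$.

It remains to show that $EC_{\max}\le N+O(1)$. Only tight routes are used, so $y\cdot C=N+y\cdot W$, which has mean $N$. Let $C_S$ be the restriction of $C$ to $S$. Each correction cancels the fraction $t_u$ of $\Pi\xi^{32u}$, so
$$
\|\Pi C_S\|\le K\sum_{u>16}\Big(\|\Gamma\xi^u\|-\frac{\varepsilon u}{32}\Big)_++K\sum_{u\le16}\|\xi^u\| .
$$
By Lemma 1, the right side has bounded mean.

For $j\notin S$ we have $C_j\le(c_j+K\varepsilon)N+O(\log N)+W_j$ with $c_j<1$. For small $\varepsilon$ and large $N$ there is thus a constant $\kappa>0$ such that
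$$E(C_j-y\cdot C)_+\le E(W_j-y\cdot W-\kappa N)_+\le\frac{E(W_j-y\cdot W)^2}{\kappa N}=O(1).$$
Finally,
$$C_{\max}\le y\cdot C+\|\Pi C_S\|+\sum_{j\notin S}(C_j-y\cdot C)_+ ,$$
and taking expectations completes the proof. ∎

## 8. CONCLUDING REMARKS

The value of the fluid relaxation gives the leading term of the makespan. Our results show that its set of optimal solutions also determines the cost of not knowing the processing times. For a fixed job mix under Assumption B, that cost is bounded when the fluid schedule can hold stock in every intermediate queue. Otherwise it is of order $\sqrt N$. Knowing the laws does not change this order, while one comparison for every two jobs makes the cost bounded.

Several questions remain open. We have not optimized the dependence of the constants on the number of classes, or found the coefficient of $\sqrt N$ when $\gamma=0$. For margins between $1/\sqrt N$ and a constant, we do not determine the regret of each individual instance. Finally, Section 5.2 shows that logarithmic regret can occur when some processing times are deterministic, and we do not know which other orders are possible in that case.

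## REFERENCES

1. A. Arlotto and I. Gurvich, Uniformly bounded regret in the multisecretary problem, *Stochastic Systems* **9** (2019), 231–260.
2. D. Bertsimas and D. Gamarnik, Asymptotically optimal algorithms for job shop scheduling and packet routing, *J. Algorithms* **33** (1999), 296–318.
3. D. Bertsimas and J. Sethuraman, From fluid relaxations to practical algorithms for job shop scheduling: The makespan objective, *Math. Programming* **92** (2002), 61–102.
4. J. G. Dai and G. Weiss, A fluid heuristic for minimizing makespan in job shops, *Oper. Res.* **50** (2002), 692–707.
5. P. W. Glynn and W. Whitt, Departures from many queues in series, *Ann. Appl. Probab.* **1** (1991), 546–572.
6. P. Hall and C. C. Heyde, "Martingale Limit Theory and Its Application," Academic Press, New York, 1980.
7. J. M. Harrison and M. J. López, Heavy traffic resource pooling in parallel-server systems, *Queueing Systems* **33** (1999), 339–368.
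8. S. M. Johnson, Optimal two- and three-stage production schedules with setup times included, *Naval Res. Logist. Quart.* **1** (1954), 61–68.
9. J. Kiefer and J. Wolfowitz, On the characteristics of the general queueing process, with applications to random walk, *Ann. Math. Statist.* **27** (1956), 147–161.
10. R. Łochowski, On truncated variation of Brownian motion with drift, *Bull. Polish Acad. Sci. Math.* **56** (2008), 267–281.
11. S. P. Meyn, Dynamic safety-stocks for asymptotic optimality in stochastic networks, *Queueing Systems* **50** (2005), 255–297.
12. Y. Nazarathy and G. Weiss, A fluid approach to large volume job shop scheduling, *J. Scheduling* **13** (2010), 509–529.
13. A. Schrijver, "Theory of Linear and Integer Programming," Wiley, Chichester, 1986.
14. S. V. Sevast'janov, On some geometric methods in scheduling theory: A survey, *Discrete Appl. Math.* **55** (1994), 59–82.
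15. W. Zheng, W. Qu, W. Cai, and J. Mao, High-multiplicity flexible job shops: From exact recurrent fluid attainment to structure-guided finite-horizon scheduling, arXiv:2608.19711, 2026.
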